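# Two Modes out of Three: When No-Φ-Regret Play Becomes Independent in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When two agents play a zero-sum game with no external regret, the marginals of their empirical distribution of play approach the minimax strategies, but the distribution itself can remain correlated. With no internal regret, and a unique equilibrium, the correlation disappears. This paper asks where between these two forms of no-Φ-regret it disappears.

The question is answered for all sets of transformations that imply no external regret and ignore the names of actions. Correlation splits into three modes, each of which a set Φ either detects or misses entirely. A formula is derived for the dimension of the set of $\vec\Phi$-equilibria of almost every zero-sum game. Suppose the equilibrium is unique, each player mixes at least four actions, and both use the same Φ. Then detecting three modes forces independence in every such game, two in almost every such game, and one in none.

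Projected gradient ascent detects two modes. It therefore has no internal regret in self-play in almost every zero-sum game, and its joint empirical distribution converges to the Nash equilibrium, although its iterates need not. If one player draws a random step-size multiplier for each action, once, then internal regret vanishes in every zero-sum game, at a polynomial rate that is uniform over games.

**Keywords** no-regret learning, zero-sum games, correlation, gradient ascent

## 1. Introduction

We consider two agents who repeatedly play a zero-sum matrix game, and an observer who records how often each pair of actions occurs. Our goal is to determine which regret guarantees force this record to converge to the Nash equilibrium, that is, to the *product* of the minimax strategies.

Greenwald, Jafari, and Marks [11] index regret guarantees by a set Φ of action transformations. They prove that play approaches the set of $\vec\Phi$-equilibria exactly when each agent's average $\Phi_i$-regret vanishes. For the external transformations, they call the equilibria of a zero-sum game *generalized minimax equilibria*, because the marginals are optimal but the actions may be correlated. For the internal transformations, no correlation survives if the Nash equilibrium is unique [8]. The authors of [11] view these two cases as points on a continuum, and remark that they know of no other interesting point on it.

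In this paper, we locate the points at which generalized minimax equilibria become minimax equilibria. Suppose the equilibrium is unique and each player mixes $k$ actions. The possible correlations form a space of dimension $k(k-2)$, which is the sum of three *modes*. If $\Phi_i$ implies no external regret and is closed under relabeling, then it detects some of the modes, of total dimension $d_i$, and is blind to the rest. Our first main result is that, in almost every game, the set of $\vec\Phi$-equilibria has dimension
$$\max\{0,\;k(k-2)-d_1-d_2\}.$$
We also list the pairs $(\Phi_1,\Phi_2)$ that force independence without exceptional games.

Our second main result concerns projected gradient ascent. This algorithm can suffer linear internal regret, even against itself in Rock–Paper–Scissors. We show that such zero-sum games form a null set. Moreover, one player can remove the exceptions by randomizing her step sizes, without knowing the game.

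Section 2 fixes notation, and Section 3 defines the modes. The classification is proved in Section 4, and the results on gradient ascent in Section 5. In Section 6, we count the transformations needed for independence. Section 7 discusses earlier work.

## 2. $\vec\Phi$-Equilibria in Zero-Sum Games

### 2.1 Action Transformations

A *game* is a matrix $U\in\mathbb R^{A_1\times A_2}$ of payments from player 2 to player 1, with value $v$. Let $n=\max_i|A_i|$. Vectors are columns, $e_a$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. We write $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, and $\|\cdot\|$ for the associated norm.

An *action transformation* is a stochastic matrix $\phi$ whose row $a$ is the strategy played in place of action $a$. All sets of transformations in this paper are finite. If the matrix $z$ is a joint distribution, the players' regrets are
$$\rho_1^\phi(z)=\langle\phi-I,\,zU^\top\rangle,\qquad \rho_2^\phi(z)=-\langle\phi-I,\,z^\top U\rangle. \tag{1}$$
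Given $\vec\Phi=(\Phi_1,\Phi_2)$, we call $z$ an *$\epsilon$-equilibrium* if $\rho_i^\phi(z)\le\epsilon$ for both $i$ and all $\phi\in\Phi_i$. The case $\epsilon=0$ defines the polytope $Z$ of *$\vec\Phi$-equilibria*.

The set $\Phi_{\rm EXT}$ of matrices $\mathbf 1e_b^\top$ yields the coarse correlated equilibria. The set $\Phi_{\rm INT}$ of matrices $I+e_a(e_b-e_a)^\top$ yields the correlated equilibria. We use one more family. Given positive weights $w$, the *pooling* of distinct actions $a$ and $b$ sends both to $(w_ae_a+w_be_b)/(w_a+w_b)$ and fixes all other actions. Let $\Phi^w_{\rm POOL}$ consist of $\Phi_{\rm EXT}$ and all poolings. We omit $w$ when $w=\mathbf 1$.

If $z_t$ is the empirical distribution of play, then $\rho_i^\phi(z_t)$ is player $i$'s time-averaged regret. Thus $z_t$ approaches $Z$ if and only if the positive parts of these regrets vanish [11, Theorem 11].

Conversely, every $z\in Z$ is the limit of some pair of no-$\Phi_i$-regret algorithms, by the usual trigger construction. The players follow a fixed schedule whose empirical distribution tends to $z$, and a player who sees a departure from it starts the algorithm of [11]. Hence no-$\vec\Phi$-regret learning forces convergence to a point exactly when $Z$ is that point.

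### 2.2 Safe and Neutral Sets

The *super convex hull* $\mathrm{SCH}(\Phi)$ of [11] is $I$ plus the convex cone generated by $\{\phi-I:\phi\in\Phi\}$.

**Definition 1** *A set Φ is* safe *if $\Phi_{\rm EXT}\subseteq\mathrm{SCH}(\Phi)$. It is* neutral *if it is closed under the relabelings $\phi\mapsto\Pi\phi\Pi^\top$, where Π is a permutation matrix.*

The sets $\Phi_{\rm EXT}$, $\Phi_{\rm INT}$, and $\Phi_{\rm POOL}$ are safe and neutral. Safety is exactly what is needed to secure the value.

**Proposition 2** *A set Φ of transformations of $A_1$ is safe if and only if, in every game with row set $A_1$, every $z$ with $\rho_1^\phi(z)\le0$ for all $\phi\in\Phi$ satisfies $\langle z,U\rangle\ge v$.*

**Proof** If Φ is safe and $y$ is the column marginal of $z$, then $\langle z,U\rangle\ge\max_b(Uy)_b\ge v$.

Otherwise, Farkas' lemma gives an action $b$ and a matrix $M$ such that $\langle\phi-I,M\rangle\le0<\langle\mathbf 1e_b^\top-I,M\rangle$ for all $\phi\in\Phi$. Adding a constant to a row of $M$ changes none of these numbers, so assume that column $b$ is zero. Then $\operatorname{tr}M<0$. Take $U=M^\top$ and $z=I/|A_1|$. Player 1 has no Φ-regret and a negative reward, although action $b$ guarantees zero. ∎

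### 2.3 Regular Games

Call a game *regular* if it has a unique Nash equilibrium $(x,y)$. Lebesgue-almost every game is regular, since nondegenerate games have finitely many equilibria and the sets of optimal strategies are convex.

Let $S_1$ and $S_2$ be the supports of $x$ and $y$. In a regular game, actions outside the supports are strictly inferior replies [4]. Suppose that $h$ is supported on $S_2$, that $\mathbf 1^\top h=0$, and that $Uh$ is constant on $S_1$. The constant equals $x^\top Uh=0$, so $y+sh$ is optimal for small $s$, and $h=0$. The same argument applies to player 1.

It follows that the supports have a common size $k$, the *order* of the game. Identify each support with $\{1,\dots,k\}$, and let
$$H=\mathbf 1^\perp\subset\mathbb R^k,\qquad J=I-\tfrac1k\mathbf 1\mathbf 1^\top,\qquad B=JU_{S_1S_2}J.$$
We regard matrices with zero row and column sums as operators on $H$. By the argument above, the *core* $B$ is invertible on $H$.

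Every invertible $B$ is the core of a regular game, for any action sets of size at least $k$. Put $U=B$ on $S_1\times S_2$, $-1$ on $S_1^c\times S_2$, $1$ on $S_1\times S_2^c$, and $0$ elsewhere. The uniform strategies on $S_1$ and $S_2$ show that $v=0$. An optimal $x'$ must be supported on $S_1$ and satisfy $B^\top x'\ge0$. The entries of $B^\top x'$ sum to zero, so $x'$ is uniform. The same holds for player 2.

## 3. The Three Modes

Let $\mathcal M$ be the space of operators on $H$ with trace zero. It is zero for $k\le2$. For $k\ge3$, it has dimension $k(k-2)$ and contains three *modes*:

| Mode | Definition | Dimension |
|---|---|---|
| diagonal, $\mathcal D$ | $J\operatorname{diag}(h)J$ with $h\in H$ | $k-1$ |
| pair, $\mathcal P$ | symmetric with zero diagonal | $k(k-3)/2$ |
| cycle, $\mathcal C$ | skew-symmetric | $(k-1)(k-2)/2$ |

Table 1: The Modes of $\mathcal M$

**Lemma 3** *For $k\ge3$, the space $\mathcal M$ is the orthogonal sum of the modes, and every subspace of $\mathcal M$ that is invariant under relabeling is a sum of modes.*

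**Proof** The diagonal of $J\operatorname{diag}(h)J$ is $(1-2/k)h$, so $\dim\mathcal D=k-1$. A symmetric $X\in\mathcal M$ is orthogonal to $\mathcal D$ exactly when its diagonal is constant, and hence zero. This gives the decomposition.

As a representation of the symmetric group, $H\otimes H$ is the sum of the distinct irreducibles indexed by $(k)$, $(k-1,1)$, $(k-2,2)$, and $(k-2,1,1)$, where the third is absent for $k=3$ [9, Exercise 4.19]. The first is spanned by $J$. The nonzero modes are invariant, so they are the remaining irreducibles. No irreducible is repeated, so every invariant subspace is a sum of them. ∎

For $S\subseteq A_i$, let $\Phi[S]$ consist of the $\phi\in\Phi$ that send each action in $S$ to a distribution on $S$. Let $\phi_S$ denote the $S\times S$ block of $\phi$.

**Definition 4 (Blind Space)** *Given a neutral set Φ and a set $S$ of $k$ actions, let*
$$\mathcal N_k(\Phi)=\{X\in\mathcal M:\langle\phi_S,X\rangle=0\text{ for all }\phi\in\Phi[S]\}.$$
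*We say that Φ* detects *the modes that are orthogonal to $\mathcal N_k(\Phi)$, and we write $d_k(\Phi)$ for their total dimension.*

By neutrality and Lemma 3, $\mathcal N_k(\Phi)$ is a sum of modes and does not depend on the choice of $S$.

**Examples** The set $\Phi_{\rm EXT}$ has blind space $\mathcal M$, since $\langle\mathbf 1e_b^\top,X\rangle$ is a column sum. The set $\Phi_{\rm INT}$ imposes $X_{ab}=X_{aa}$ for all $a,b$, so its blind space is zero. The set $\Phi_{\rm POOL}$ imposes $(e_a-e_b)^\top X(e_a-e_b)=0$ for all $a,b$, which says that $X$ is skew-symmetric. Thus it detects $\mathcal D$ and $\mathcal P$, but not $\mathcal C$.

For a given $k$, every combination of modes occurs. To detect one additional mode, take a small nonzero $X$ in it. Then add all relabelings of the transformation that has $\phi_S=\frac1k\mathbf 1\mathbf 1^\top+X$ and whose other rows are uniform on $S$.

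## 4. Classification of $\vec\Phi$-Equilibria

**Theorem 5 (Classification)** *Let $\Phi_1$ and $\Phi_2$ be safe and neutral, and let $3\le k\le\min_i|A_i|$.*

*(i) In every regular game of order $k$,*
$$\dim Z\ \ge\ \max\{0,\ k(k-2)-d_k(\Phi_1)-d_k(\Phi_2)\},$$
*with equality in almost every such game.*

*(ii) We have $Z=\{xy^\top\}$ in every regular game of order $k$ if and only if one set detects all three modes, or one set detects $\mathcal D$ and $\mathcal P$ while the other detects $\mathcal C$.*

For $k\ge4$, each mode has dimension less than $k(k-2)/2$, which gives the following trichotomy.

**Corollary 6** *Let $k\ge4$, and suppose that the safe and neutral sets $\Phi_1,\Phi_2$ detect the same modes. Among regular games of order $k$, the Nash equilibrium is the only $\vec\Phi$-equilibrium:*

1. *in every game, if three modes are detected;*
2. *in almost every game, but not in every game, if two are detected;*
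3. *in no game, if at most one is detected.*

The theorem rests on two lemmas.

**Lemma 7** *Let $\Phi_1,\Phi_2$ be safe and neutral. Given a regular game of order $k$ with core $B$, let $\mathcal N_i=\mathcal N_k(\Phi_i)$, and let $\mathcal E$ be the space of $S_1\times S_2$ matrices $E$ with zero row and column sums such that*
$$EB^\top\in\mathcal N_1,\qquad E^\top B\in\mathcal N_2.$$
*Then $Z$ lies in $xy^\top+\mathcal E$ and contains a neighborhood of $xy^\top$ in that space. Consequently,*
$$\dim Z=\dim(\mathcal N_1\cap B\mathcal N_2B^{-1}). \tag{2}$$

**Proof** By safety, each $z\in Z$ is a coarse correlated equilibrium. It therefore has marginals $x,y$ and reward $v$ [11, Proposition 6]. Hence $E=z-xy^\top$ is supported on $S_1\times S_2$, has zero row and column sums, and satisfies $\operatorname{tr}EB^\top=0$.

For any $E$ with these three properties,
$$\rho_1^\phi(xy^\top+E)=x^\top(\phi-I)Uy+\langle\phi-I,EU^\top\rangle. \tag{3}$$
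If $\phi\notin\Phi_1[S_1]$, the first term is strictly negative. If $\phi\in\Phi_1[S_1]$, the first term is zero and the second equals $\langle\phi_{S_1},EB^\top\rangle$. Here we use $E=EJ$, $(\phi_{S_1}-I)J=\phi_{S_1}-I$, and $\operatorname{tr}EB^\top=0$.

The average of $\phi_{S_1}$ over the relabelings of $S_1$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$, so it is orthogonal to $\mathcal M$. Therefore, if all the numbers $\langle\phi_{S_1},EB^\top\rangle$ are nonpositive, they are all zero. With the same argument for player 2, this shows that $Z\subseteq xy^\top+\mathcal E$.

Conversely, if $E\in\mathcal E$ is small, then $xy^\top+E$ is a distribution. By Equation 3 and its analogue for player 2, it has no regret.

Finally, put $X=BE^\top$, so that $E^\top B=B^{-1}XB$. Since $\mathcal N_1$ is closed under transposition, Equation 2 follows. ∎

In particular, $Z=\{xy^\top\}$ whenever $k\le2$.

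**Lemma 8** *Let $k\ge3$, and let $\mathcal N_1,\mathcal N_2$ be sums of modes. For almost every operator $B$ on $H$,*
$$\dim(\mathcal N_1\cap B\mathcal N_2B^{-1})=\max\{0,\ \dim\mathcal N_1+\dim\mathcal N_2-\dim\mathcal M\}.$$

**Proof** The left side is never smaller than the right side. It is the nullity of the map $(X,Y)\mapsto XB-BY$ on $\mathcal N_1\times\mathcal N_2$, whose minors are polynomials in $B$. So it suffices to find one invertible $B$ that attains equality.

We may assume that $\dim\mathcal N_1+\dim\mathcal N_2\le\dim\mathcal M$. Otherwise, apply that case to the orthogonal complements in $\mathcal M$, to obtain $B$ with $\mathcal N_1^\perp\cap B^{-\top}\mathcal N_2^\perp B^\top=0$. This says that $\mathcal N_1+B\mathcal N_2B^{-1}=\mathcal M$, as required.

We therefore seek a zero intersection. The existence of a suitable $B$ is symmetric in the two spaces and is inherited by subspaces. If the spaces share no nonzero mode, take $B=J$.

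Otherwise, the shared modes have total dimension at most that of the modes contained in neither space. For $k=3$, this leaves only the pair $(\mathcal C,\mathcal C)$. For $k\ge4$, any two modes together have larger dimension than the third, so exactly one mode is shared. By Table 1, the following cases cover all remaining pairs, up to order and passage to subspaces.

*Case 1: $(\mathcal C,\mathcal C)$.* Let $B$ be positive definite on $H$, with distinct eigenvalues and orthonormal eigenvectors $f_1,\dots,f_{k-1}$. If $X$ and $B^{-1}XB$ are both skew-symmetric, or both symmetric, then transposition shows that $X$ commutes with $B^2$. Hence
$$X=\textstyle\sum_i\lambda_if_if_i^\top. \tag{4}$$
A skew-symmetric matrix of this form is zero.

*Case 2: $(\mathcal P,\mathcal D\oplus\mathcal P)$.* Use the $B$ of Case 1 with $f_i\propto e_1+\dots+e_i-ie_{i+1}$. Suppose that the matrix in Equation 4 has zero diagonal. Its diagonal entries $k,k-1,\dots,2$ show in turn that $\lambda_{k-1},\dots,\lambda_1$ vanish.

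*Case 3: $(\mathcal D,\mathcal D\oplus\mathcal P)$, with $k\ge4$.* Use the $B$ of Case 1, where $f_1$ has support $\{1,\dots,k-1\}$, $f_1(1)\ne f_1(2)$, and
$$f_2\propto f_1(2)e_1-f_1(1)e_2+(f_1(1)-f_1(2))e_k.$$
If $J\operatorname{diag}(h)f=\lambda f$, then $(h_a-\lambda)f(a)$ does not depend on $a$. If $f$ also has a zero coordinate, then $h$ is constant on the support of $f$. Applying this to $f_1$ and $f_2$ shows that $h$ is constant, and hence zero.

*Case 4: $(\mathcal C,\mathcal P\oplus\mathcal C)$ and $(\mathcal P,\mathcal P\oplus\mathcal C)$, with $k=4$.* Use the basis $\frac12(1,1,-1,-1)$, $\frac12(1,-1,1,-1)$, $\frac12(1,-1,-1,1)$ of $H$. In this basis, $\mathcal P$ consists of the traceless diagonal matrices.

For the first pair, let $B=\operatorname{diag}(1,2,3)$ in this basis. If $X\in\mathcal C$, then $B^{-1}XB$ has zero diagonal. So it lies in $\mathcal P\oplus\mathcal C$ only if it is skew-symmetric, and Case 1 applies.

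For the second pair, let $B$ be the orthogonal map from this basis to that of Case 2. If $X\in\mathcal P$ and $B^{-1}XB\in\mathcal P\oplus\mathcal C$, then $B^{-1}XB$ is symmetric and lies in $\mathcal P$. Thus $X$ has the form of Equation 4, and it vanishes as in Case 2.

*Case 5: $(\mathcal D\oplus\mathcal C,\mathcal D)$, with $k\ge5$.* Let $\mu_j=\frac1k\sum_{a=1}^k a^j$. Let $F\subset H$ be the plane spanned by $(a-\mu_1)_a$ and $(a^2-\mu_2)_a$, and let $F'\subset H$ be the plane of vectors supported on $\{1,2,3\}$. Choose an orthogonal operator $O$ on $H$ with $OF=F'$, and let $Q$ project orthogonally onto $F'$. With $B_s=(sQ+J-Q)O$,
$$s^{-1}B_sXB_s^{-1}\ \longrightarrow\ L(X):=QOXO^\top(J-Q)\qquad(s\to\infty).$$
We show that the $\mathcal P$-component of $L(X)$ is an injective function of $X\in\mathcal D$. Injectivity is an open condition, so $B_s$ then works for large $s$.

Let $X=J\operatorname{diag}(h)J$, and suppose that $L(X)\in\mathcal D\oplus\mathcal C$. Then $u^\top L(X)u=\sum_ah'_au_a^2$ on $H$, for some $h'$. This form vanishes on $F'$ and on its orthogonal complement in $H$. Testing it on $e_a-e_b$ for $a,b\le3$, and then on $e_1+e_2+e_3-3e_c$ for $c>3$, gives $h'=0$. So $L(X)$ is skew-symmetric. Its square is zero, and hence $L(X)=0$.

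Since $X$ is symmetric, it follows that $X$ preserves $F$. Thus there are polynomials $p,q$ of degree at most two such that
$$h_a(a-\mu_1)=p(a),\qquad h_a(a^2-\mu_2)=q(a)\qquad(1\le a\le k).$$
The equation $p(a)(a^2-\mu_2)=q(a)(a-\mu_1)$ holds at five or more points, so it is a polynomial identity. The polynomials $a-\mu_1$ and $a^2-\mu_2$ have no common root, because $\mu_1^2<\mu_2$. Hence $q=c(a^2-\mu_2)$ and $p=c(a-\mu_1)$ for a constant $c$. Therefore $h=c\mathbf 1$, and $X=0$. ∎

**Proof of Theorem 5** For each choice of supports, the map from $U$ to $JU_{S_1S_2}J$ is linear and onto the operators on $H$. Part (i) thus follows from Lemmas 7 and 8.

The condition in part (ii) says that one blind space is zero, or that one lies in $\mathcal C$ and the other in $\mathcal D\oplus\mathcal P$. It is sufficient by Equation 2. Indeed, $\operatorname{tr}X^2$ is invariant under similarity, negative for nonzero skew-symmetric $X$, and nonnegative for symmetric $X$.

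Suppose that the condition fails. If the blind spaces share a nonzero mode, take $B=J$. Otherwise $k\ge4$, one blind space contains $\mathcal D$, and the other contains $\mathcal P$. With $u=e_1-e_2$ and $u'=e_3-e_4$, the matrices
$$J\operatorname{diag}(u)J\in\mathcal D,\qquad uu'^\top+u'u^\top\in\mathcal P$$
are symmetric, traceless, and of rank two. After scaling, they are similar on $H$. In both situations some invertible $B$ makes Equation 2 positive, and Section 2.3 supplies a game with that core. ∎

For pooling, the exceptional games can be named.

**Corollary 9** *Let both players use $\Phi_{\rm POOL}$. If the singular values of the core of a regular game, as an operator on $H$, have multiplicities $m_1,m_2,\dots$, then $\dim Z=\sum_j\binom{m_j}{2}$. In particular, $Z=\{xy^\top\}$ in almost every game.*

**Proof** Both blind spaces equal $\mathcal C$. For $X\in\mathcal C$, the matrix $B^{-1}XB$ is skew-symmetric exactly when $X$ commutes with $BB^\top$. Such an $X$ consists of one skew-symmetric block on each eigenspace. Repeated singular values occur only on the zero set of a nonzero discriminant. ∎

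The modes also determine when symmetric self-play is close to equilibrium in most individual rounds.

**Proposition 10** *Let $U=-U^\top$ be regular of order $k\ge3$, and let $\Phi_1=\Phi_2=\Phi$ be safe and neutral. Then Φ detects $\mathcal C$ if and only if every sequence of mixed strategies for which $\frac1t\sum_{\tau\le t}q_\tau q_\tau^\top$ approaches $Z$ satisfies $\frac1t\sum_{\tau\le t}\|q_\tau-x\|^2\to0$.*

**Proof** Here $y=x$ and $B\in\mathcal C$. The averages of such a sequence tend to $x$. So each limit point $E$ of $\frac1t\sum_\tau(q_\tau-x)(q_\tau-x)^\top$ is positive semidefinite and lies in $\mathcal E$. If $\mathcal C$ is detected, then $0=\langle EB^\top,B\rangle=-\operatorname{tr}BEB^\top$, and so $E=0$.

If $\mathcal C$ is not detected, then $J\in\mathcal E$. Let $q_\tau$ cycle through the points $x\pm sf_i$, where the $f_i$ form an orthonormal basis of $H$. The limiting distribution is $xx^\top+s^2J/(k-1)$, which lies in $Z$ for small $s>0$. ∎

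## 5. Convergence of Gradient Ascent

In this section the entries of $U$ lie in $[0,1]$. After each round, player 1 observes the column of $U$ chosen by her opponent, and player 2 observes the negative of the chosen row. With $w=\mathbf 1$, Algorithm 1 is the method of Zinkevich [19].

---
**Algorithm 1** Gradient Ascent $(w\in[\frac12,1]^{A_i})$

1. choose any $q_1\in\Delta(A_i)$
2. **for** $t=1,2,\dots$ **do**
3. &emsp;play an action sampled from $q_t$, and observe the reward vector $r_t$
4. &emsp;set $\eta_t=1/\sqrt{nt}$
5. &emsp;let $q_{t+1}$ maximize $\eta_t\,r_t^\top q-\frac12\sum_a(q_a-q_{t,a})^2/w_a$ over $\Delta(A_i)$
6. **end for**
---

**Theorem 11** *Let both players follow Algorithm 1.*

*(i) Suppose that both use $w=\mathbf 1$. In every regular game whose core has distinct singular values, and hence in almost every game, $\|z_t-xy^\top\|=O(\sqrt{\log t/t})$ almost surely.*

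*(ii) Suppose that player 2 uses any fixed weights, and that player 1 draws the numbers $1/w_a$ independently and uniformly from $[1,2]$ before play begins. In every game, the distance from $z_t$ to the set of correlated equilibria is $O(\sqrt{\log t/t})$ almost surely. Moreover, for each $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$, both players' average internal regrets are at most*
$$\frac{Cn^5}{\delta}\left(\frac{n+\log(1/\delta)}{t}\right)^{1/4}.$$

*The constant $C$ is absolute. The constants in the almost-sure bounds depend on the game and the weights.*

We need two lemmas. The first is a special case of known guarantees for gradient ascent [1, 2, 5], and we include a proof for completeness.

**Lemma 12** *For all reward vectors in $[-1,1]^{A_i}$ and all $\phi\in\Phi^w_{\rm POOL}$, Algorithm 1 satisfies $\sum_{\tau\le t}q_\tau^\top(\phi-I)r_\tau\le4\sqrt{nt}$.*

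**Proof** Use the inner product $(p,q)_w=\sum_ap_aq_a/w_a$. On the simplex, $q\mapsto\phi^\top q$ is the orthogonal projection onto a point $e_b$ or onto a hyperplane $q_a/w_a=q_b/w_b$. Hence $u(q)=\phi^\top q-q$ is 1-Lipschitz, and $-u$ is the gradient of the convex function $\psi=\frac12\|u\|_w^2$. On the simplex, $0\le\psi\le2$.

The optimality of $q_{\tau+1}$ and the convexity of $\psi$ give
$$\eta_\tau r_\tau^\top u(q_{\tau+1})\le(q_{\tau+1}-q_\tau,\,u(q_{\tau+1}))_w\le\psi(q_\tau)-\psi(q_{\tau+1}).$$
Since $\|q_{\tau+1}-q_\tau\|_w\le\eta_\tau\sqrt n$, we also have $r_\tau^\top u(q_\tau)\le r_\tau^\top u(q_{\tau+1})+n\eta_\tau$. Summing over $\tau$ gives the bound $2/\eta_t+n\sum_\tau\eta_\tau\le4\sqrt{nt}$. ∎

The second lemma is a quantitative counterpart of Corollary 9 that does not assume regularity.

**Lemma 13** *Fix $U$, $\epsilon>0$, and $\delta\in(0,1)$. Choose the players' weights $w^1,w^2$ as in Theorem 11(ii), and let $\Phi_i=\Phi^{w^i}_{\rm POOL}$. With probability at least $1-\delta$, every $\epsilon$-equilibrium has all internal regrets at most $C'n^5\sqrt\epsilon/\delta$, where $C'$ is absolute.*

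**Proof** All implied constants in this proof are absolute. Put $\theta=\sqrt\epsilon$. We may assume $\theta\le1/(4n)$, since regrets never exceed 1.

Let $z$ be an $\epsilon$-equilibrium with marginals $x,y$. Write $w=w^1$, and define player 1's internal and external regrets by
$$R_{ab}=(zU^\top)_{ab}-(zU^\top)_{aa},\qquad c_b=\textstyle\sum_aR_{ab}=(Uy)_b-\langle z,U\rangle.$$
By hypothesis,
$$c_b\le\epsilon,\qquad w_bR_{ab}+w_aR_{ba}\le2\epsilon. \tag{5}$$
Steps 1–3 apply equally to player 2, with $(z^\top,-U^\top)$ in place of $(z,U)$.

*Step 1: supports that do not depend on the weights.* Let $S_i$ contain each action that has probability at least $\theta$ in some strategy guaranteeing player $i$ the value to within $2\epsilon$. These sets are nonempty and depend only on $U$ and $\epsilon$.

The external constraints read
$$\max_b(Uy)_b-\epsilon\le\langle z,U\rangle\le\min_j(U^\top x)_j+\epsilon.$$
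So $x$ and $y$ guarantee the value to within $2\epsilon$, and $|\langle z,U\rangle-v|\le\epsilon$. In particular, actions outside $S_i$ have marginal probability below $\theta$. If $a\notin S_1$, then $|R_{ab}|\le\theta$, and Equation 5 gives $R_{ba}\le6\theta$. It remains to bound $R$ on $S_1\times S_1$.

Let $b\in S_1$, and let $\tilde x$ be a strategy that witnesses this. Then $\tilde x^\top c\ge-3\epsilon$, while every entry of $c$ is at most $\epsilon$. Hence $\tilde x_bc_b\ge-4\epsilon$, and $|c_b|\le4\theta$.

*Step 2: the pooling constraints are nearly tight.* Let $z'$ be $z$ conditioned on $S_1\times S_2$. The numbers $\nu_a=\sum_j|z_{aj}-z'_{aj}|$ sum to at most $4n\theta$. From now on, delete all actions outside $S_1$ and $S_2$, and define $x',y',R',c'$ from $z'$. Then $|R'_{ab}-R_{ab}|\le\nu_a$ and $|c'_b|\le8n\theta$.

Let $W_i=\operatorname{diag}(w^i)$ and $G=R'W_1+W_1R'^\top$. By Equation 5, $G_{ab}\le2\epsilon+\nu_a+\nu_b$, so the positive entries of $G$ sum to $O(n^2\theta)$. All its entries sum to $2w^\top c'\ge-16n^2\theta$. Therefore $\|G\|=O(n^2\theta)$.

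*Step 3: centering.* Let $s_i=W_i^{1/2}\mathbf 1$, and let $J_i$ project orthogonally onto $s_i^\perp$. Define
$$B=J_1W_1^{1/2}UW_2^{1/2}J_2,\qquad E=W_1^{-1/2}(z'-x'y'^\top)W_2^{-1/2},\qquad \hat R=W_1^{-1/2}R'W_1^{1/2}.$$
Note that $E=J_1EJ_2$.

Both $\hat R+\hat R^\top=W_1^{-1/2}GW_1^{-1/2}$ and $\hat R^\top s_1=W_1^{1/2}c'$ have norm $O(n^2\theta)$. Since $\|s_1\|^2\ge\frac12$, it follows that $\|\hat R(I-J_1)\|=\|\hat Rs_1\|/\|s_1\|=O(n^2\theta)$.

Next, $R'=(z'-x'y'^\top)U^\top+x'c'^\top+h\mathbf 1^\top$ for some vector $h$. Thus
$$\hat RJ_1=EB^\top+W_1^{-1/2}x'c'^\top W_1^{1/2}J_1.$$
We conclude that $\|\hat R-EB^\top\|=O(n^2\theta)$. The corresponding matrix for player 2 is equally close to $-E^\top B$. Consequently, the matrices
$$\alpha=EB^\top+BE^\top,\qquad\beta=E^\top B+B^\top E$$
both have norm $O(n^2\theta)$.

*Step 4: combining the two players.* Pad $B$ and $E$ with zeros to make them square. Change orthonormal bases on both sides so that $B=\operatorname{diag}(\sigma)$ with $\sigma\ge0$. Define the *relative gap* $\gamma(B)$ as the largest $\gamma\le1$ such that $|\sigma_i-\sigma_j|\ge\gamma\max\{\sigma_i,\sigma_j\}$ for all $i\ne j$. In these bases,
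$$\alpha_{ij}=\sigma_jE_{ij}+\sigma_iE_{ji},\qquad\beta_{ij}=\sigma_iE_{ij}+\sigma_jE_{ji},$$
and so
$$(\sigma_j^2-\sigma_i^2)E_{ij}=\sigma_j\alpha_{ij}-\sigma_i\beta_{ij}.$$
If $\gamma(B)>0$, then for $i\ne j$,
$$\max\{\sigma_i,\sigma_j\}\,|E_{ij}|\le\frac{|\alpha_{ij}|+|\beta_{ij}|}{\gamma(B)}.$$
The same inequality holds for $i=j$, since $\alpha_{ii}=2\sigma_iE_{ii}$. Hence $\|EB^\top\|$ and $\|E^\top B\|$ are $O(n^2\theta/\gamma(B))$. By Steps 1–3, this also bounds every internal regret.

The matrix $B$ does not depend on $z$. By Lemma 16 in Appendix A, $\gamma(B)\ge\delta/(64n^3)$ with probability at least $1-\delta$. ∎

**Proof of Theorem 11** Fix the weights. Each realized cumulative regret differs from the sum in Lemma 12 by a martingale whose increments lie in intervals of length 2. There are at most $2n^2$ transformations in all. By the Hoeffding–Azuma inequality, with probability at least $1-\delta$, the distribution $z_t$ is an $\epsilon$-equilibrium for
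$$\epsilon=4\sqrt{n/t}+\sqrt{2\log(2n^2/\delta)/t}. \tag{6}$$
Combining this with Lemma 13, each at level $\delta/2$, gives the uniform bound in (ii).

The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities [12]. So Equation 6 with $\delta=t^{-2}$, and the Borel–Cantelli lemma, show that the distance from $z_t$ to $Z$ is $O(\sqrt{\log t/t})$ almost surely.

In (i), $Z=\{xy^\top\}$ by Corollary 9. In (ii), apply Lemma 13 to the points of $Z$, letting $\epsilon\to0$ and then $\delta\to0$. Almost surely, every point of $Z$ is a correlated equilibrium. ∎

**The Iterates Need Not Converge** Consider the variant in which the players observe the expected reward vectors $Up_t$ and $-U^\top q_t$, where $q_t$ and $p_t$ are their strategies. Theorem 11 holds for $z_t=\frac1t\sum_{\tau\le t}q_\tau p_\tau^\top$, with the same proof.

Suppose that $(x,y)$ is completely mixed, and let $D_t=\|q_t-x\|_{w^1}^2+\|p_t-y\|_{w^2}^2$. If both new iterates are interior, then $D_{t+1}\ge D_t$, because the cross term $2\eta_t[(q_t-x)^\top Up_t-q_t^\top U(p_t-y)]$ is zero. Otherwise one of them is on the boundary. So $D_t$ stays bounded away from zero unless $D_1=0$.

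This also shows that part (i) cannot extend to all games. In Rock–Paper–Scissors, with $w=\mathbf 1$ and a common nonuniform start, $q_t=p_t$ for all $t$. Then $\operatorname{tr}z_t-\frac13=\frac1t\sum_\tau\|q_\tau-x\|^2$ stays bounded away from zero. The only correlated equilibrium is uniform, so internal regret grows linearly.

## 6. The Number of Transformations Needed

We now drop neutrality, and ask how small the sets $\Phi_i$ can be.

**Proposition 14** *Let $A_1=A_2$ have $n\ge2$ elements, and let $\Phi_1,\Phi_2$ be safe.*

*(i) If $Z$ is a point in some regular game of order $n$, then $|\Phi_1|+|\Phi_2|\ge n^2$.*

*(ii) If $\Phi_1=\Phi_2=\Phi$ and $Z$ is a point in every regular game of order $n$, then $|\Phi|\ge n(n-1)$.*

**Proof** The point $xy^\top$ is interior to a simplex of dimension $n^2-1$. Isolating it takes at least $n^2$ affine inequalities, which proves (i).

For (ii), suppose that $|\Phi|<n(n-1)$. Then some nonzero $X$ with zero row sums is orthogonal to every $\phi-I$. By safety, every column sum of $X$ equals $\operatorname{tr}X$. The entries of $X$ sum to zero, so $X\in\mathcal M$.

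Every real matrix is similar to its transpose, so there is an invertible $B$ on $H$ with $B^{-1}X^\top B=X$. In the regular game $U=B$, let $z=\mathbf 1\mathbf 1^\top/n^2+sXB^{-\top}$. Then $zU^\top=z^\top U=sX$, and so $z\in Z$ for all small $s$. ∎

Thus, for players who share a safe set Φ, the $n(n-1)$ nontrivial internal transformations are a smallest set that forces independence in every regular game. For almost every game, about half as many are necessary and sufficient: the lower bound is $n^2/2$, and $|\Phi_{\rm POOL}|=n(n+1)/2$.

## 7. Related Work

### 7.1 On Correlation in Zero-Sum Games

The framework, the super convex hull, and generalized minimax equilibria come from [10, 11]. Forges [8] observes that the conditional distributions of a correlated equilibrium of a zero-sum game are optimal strategies. This gives the case of Theorem 5(ii) in which the players use $\Phi_{\rm INT}$. We know of no earlier classification of the intermediate sets. Decomposing spaces of Markov generators under relabeling is a familiar device in phylogenetics [18].

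Paes Leme, Piliouras, and Schneider [16] prove that symmetric no-swap-regret self-play is near equilibrium in most rounds, in almost all symmetric zero-sum games. They also show that no external regret is insufficient. Proposition 10 identifies the exact requirement among safe and neutral sets.

### 7.2 On Gradient Dynamics

The closest work is by Ahunbay [1], Ahunbay and Bichler [2], and Cai, Daskalakis, Luo, Wei, and Zheng [5]. They show that gradient ascent satisfies more than no external regret, and they define the resulting *semicoarse* and *proximal* correlated equilibria. Lemma 12 belongs to that work. Ahunbay and Bichler also reweight actions to sharpen their conclusions about Bertrand competition and auctions.

These solution concepts are in general weaker than correlated equilibrium. Both impose the constraints of $\Phi_{\rm POOL}$, however. By Corollary 9, both determine the Nash distribution on action profiles in almost every zero-sum game. Theorem 11(ii) obtains correlated equilibrium in every zero-sum game.

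The failure of such iterates to converge is well known [3, 14], and the last argument of Section 5 follows that literature. Optimistic algorithms obtain independence by making the iterates converge [7]. Piliouras *et al.* [17] establish a strong form of no swap regret for replicator dynamics in generic $2\times2$ games. To our knowledge, Theorem 11 is the first internal-regret guarantee for ordinary gradient ascent in generic zero-sum games of arbitrary size.

## 8. Summary

We asked when generalized minimax equilibria are minimax equilibria. For safe and neutral sets of transformations, the answer depends only on which of three modes each player detects. When the players detect the same modes, two suffice in almost every game. Gradient ascent detects two, and random step sizes extend its guarantee to every zero-sum game. We have not classified sets that are not neutral, and we do not claim that the uniform rate in Theorem 11 is optimal.

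## Appendix A. Proof of Lemma 16

We use Minami's estimate [15] in the form given in [6, Corollary 2.4]. Combining it with a covering of the spectrum to separate eigenvalues is an idea of Klein and Molchanov [13]. Here we need relative gaps, under multiplicative randomness.

**Theorem 15 (Minami; Combes, Germinet, and Klein)** *Let $K$ be a fixed real symmetric $m\times m$ matrix. Let $V$ be diagonal, with independent entries whose densities are at most 1. The probability that $K+V$ has at least two eigenvalues, counted with multiplicity, in a given interval of length $\ell$ is at most $(m\ell)^2/2$.*

**Lemma 16** *The matrix $B$ in the proof of Lemma 13 satisfies $\Pr[\gamma(B)<g]\le64n^3g$ for all $g>0$.*

**Proof** We may assume $g\le\frac14$. Let $m=|S_1|$, $V=W_1^{-1}$, and $Q=UW_2^{1/2}J_2W_2^{1/2}U^\top$. The matrix $Q$ is positive semidefinite and is not random.

Let $\lambda_1\ge\dots\ge\lambda_{m-1}$ be the eigenvalues of $BB^\top$ on $s_1^\perp$. The substitution $\xi=W_1^{1/2}h$ shows that they are the Courant–Fischer min–max values of $\xi^\top Q\xi/\xi^\top V\xi$ on $\mathbf 1^\perp$. Let $\lambda_i^0$ be the corresponding values for $V=I$. Then $\lambda_i^0/2\le\lambda_i\le\lambda_i^0$.

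Let Λ be the set of positive numbers of the form $\lambda_i^0(1-g)^j$, where $j$ is an integer and $0\le j\le1/g$. This set is not random, and $|\Lambda|\le2m/g$.

Suppose that $\gamma(B)<g$. Then $\lambda_{i+1}>(1-g)^2\lambda_i>0$ for some $i$. Some $\lambda\in\Lambda$ satisfies $(1-g)\lambda<\lambda_i\le\lambda$, and so both $\lambda_i$ and $\lambda_{i+1}$ lie in $[(1-3g)\lambda,\lambda]$. Hence two min–max values of
$$\frac{\xi^\top(V-Q/\lambda)\xi}{\xi^\top V\xi},\qquad\xi\in\mathbf 1^\perp,$$
lie in $[0,3g]$. Replacing the denominator by $\xi^\top\xi$ multiplies the quotient by a factor in $[1,2]$. Therefore the compression of $V-Q/\lambda$ to $\mathbf 1^\perp$ has two eigenvalues in $[0,6g]$.

We bound the probability of this last event for a fixed $\lambda$. As $\kappa\to\infty$, the lowest $m-1$ eigenvalues of $V-Q/\lambda+\kappa\mathbf 1\mathbf 1^\top$ tend to those of the compression. On the event, two of them lie in $(-g,7g)$ for all large $\kappa$. By Theorem 15 and Fatou's lemma, the event has probability at most $32m^2g^2$. A union bound over Λ gives $64m^3g\le64n^3g$. ∎
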